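# Minimization of noncoercive functionals subject to constraints without property (P)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is given for a sequentially weakly lower semicontinuous functional to attain its infimum on a sequentially weakly closed subset of a reflexive Banach space. The result contains the minimization theorem of Le and Schmitt, and needs neither their inner product, their growth bound, nor their compactness hypothesis, property (P). Unbounded minimizing sequences whose normalizations tend weakly to zero are allowed, subject to a descent condition that involves a geometric constant of the space. This constant is optimal in every infinite-dimensional reflexive space. Criteria using translations only are derived, with consequences for variational inequalities and critical points.

AMS Subject Classifications: 49J27, 49J40, 46B20, 58E05.

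## 1. Introduction—Abstract results

Our starting point is the work [8], [9] of Le and Schmitt on noncoercive functionals $F$ restricted to a set $S$. Their main theorem, Theorem 1.1 of [9], produces a minimizer in a Hilbert space from a polynomial lower bound on $F$ and two hypotheses on the weak limits $w$ of $u_n/\|u_n\|$, where $\{u_n\}$ is an unbounded minimizing sequence. Property (P) excludes $w=0$, and a compatibility condition requires that $u-w\in S$ and $F(u-w)\le F(u)$ for all $u\in S$. For Banach spaces a stronger form of (P) is proposed ([9], end of Section 2.4). Property (P) is a real restriction: it fails whenever the problem is invariant under an infinite-dimensional space of translations.

Hypotheses of this kind go back to Baiocchi, Buttazzo, Gastaldi and Tomarelli [2], who require the convergence of $u_n/\|u_n\|$ to be strong. Auslender [1] replaced compatibility by a descent condition along the sequence which, given such compactness, is also necessary. Further necessary and sufficient conditions are due to Penot [15] and to Marinacci and Montrucchio [11]. See also [12] for the related geometry of level sets, [3] for finite dimensions, and [7] for a recent theorem that again asks for a nonzero weak limit. One can avoid compactness by assuming outright that remote points have competitors of smaller norm. Outside Hilbert space, however, even subtracting the weak limit may increase the norm.

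Here we allow $w=0$, work in an arbitrary reflexive space, and do not require competitors to have smaller norm. When $w=0$ we ask that $F$ not increase under a step in some direction close to $-(u_n/\|u_n\|+c)$, where $c$ is an *arbitrary* fixed vector. For each infinite-dimensional reflexive space we determine exactly how close the direction must be. To our knowledge, this treatment of the case $w=0$ and its sharp constant are new.

We first introduce the basic condition, property (R), and prove that it characterizes solvability (Theorem 1.1). The proof replaces the regularization of [9] by the minimization of a function that measures the failure of strong convergence. We then obtain a criterion in terms of translations alone (Theorem 1.2) and recover the theorem of Le and Schmitt. Section 2 treats variational inequalities with kernels of any dimension and critical points, and ends with the optimality of the constant.

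### 1.1. Notation and assumptions—Property (R)

- $V$ is a real reflexive Banach space. Weak closedness, compactness and lower semicontinuity are meant in the sequential sense. The set $S\subset V$ is weakly closed, $F:V\to\mathbb R\cup\{\infty\}$ is weakly lower semicontinuous, and $m=\inf_SF<\infty$. We do not assume $m>-\infty$. The problem is
$$u\in S:\quad F(u)=\min_{v\in S}F(v).\tag{1.1}$$

- A sequence $\{u_n\}\subset S$ is *escaping*, with *direction* $w$, if
$$F(u_n)\to m,\qquad \|u_n\|\to\infty,\qquad w_n=u_n/\|u_n\|\rightharpoonup w.$$
It is *vanishing* if moreover $w=0$.

- $\theta=\theta(V)$ is the largest number in $(0,1]$ such that
$$\theta\limsup\|x_n-x\|\le\limsup\|x_n\|\quad\text{whenever }x_n\rightharpoonup x.\tag{1.2}$$
Since $\|x\|\le\liminf\|x_n\|$, we have $\theta\ge1/2$. The equality $\theta=1$ is the nonstrict form of Opial's condition [13]. For $1<p<\infty$, it holds in Hilbert spaces and in $\ell^p$, and fails in $L^p(0,1)$ if $p\ne2$.

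**Definition 1.1.** $F$ has *property (R)* on $S$ if there is a norm compact set $C\subset V$, possibly empty, for which the following holds. Every escaping sequence has a subsequence, still written $\{u_n\}$, for which there are $z_n\in V$ and $0<t_n\le\|u_n\|$ with
$$u_n-t_nz_n\in S,\qquad F(u_n-t_nz_n)\le F(u_n),\tag{1.3}$$
and such that:

(a) if $w\ne0$, then $z_n-\lambda(w_n-w)\to z$ in norm for some $\lambda\in[0,1]$ and $z\in V$, where $\|w-z\|<\|w\|$, and $z=w$ unless $w\in C$;

(b) if $w=0$, then $\limsup\|z_n-w_n-c\|<\theta$ for some $c\in V$.

**Remark 1.1.** (i) The model choices in (a) are $z_n=w$ and $z_n=w_n$, with $C=\emptyset$. The set $C$ serves to include Auslender's condition (Remark 1.2).

(ii) Property (P) of [9] concerns sequences $\{v_n\}\subset S$ with $\|v_n\|\to\infty$, $v_n/\|v_n\|\rightharpoonup0$ and $\limsup F(v_n)/\|v_n\|^s\le0$ for all $s>0$. It requires that $\limsup F(v_n)>F(v_0)$ for some $v_0\in S$. Thus (P) says exactly that there are no vanishing sequences.

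We need the following variant of Lindenstrauss's projection theorem [10]. The argument is standard.

**Lemma 1.1.** *If $L_1,L_2,\dots$ are weakly closed subsets of $V$, there is a linear projection $\Pi$ of $V$ onto a closed separable subspace $Y$ with $\|\Pi\|\le1$ and $\Pi(L_n)\subset L_n$ for all $n$.*

**Proof.** Let $B$ be the closed unit ball, and let $\mathcal A$ consist of the weakly compact sets $kB$ and $L_n\cap kB$, $k,n\in\mathbb N$. Start from $X_0=\{0\}\subset V$ and $\Delta_0=\{0\}\subset V^*$. Given $X_i$ and $\Delta_i$, choose a countable $\mathbb Q$-linear subspace $X_{i+1}\supset X_i$ such that $\Phi(A\cap X_{i+1})$ is dense in $\Phi(A)$ for every $A\in\mathcal A$ and every map $\Phi:V\to\mathbb R^k$ with components in $\Delta_i$. Then choose a countable subset $\Delta_{i+1}\supset\Delta_i$ of the dual unit ball that contains a norming functional for each point of $X_{i+1}$.

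Put $Y=\overline{\bigcup X_i}$ and $\Delta=\bigcup\Delta_i$. Then
$$\|y\|=\sup_{\ell\in\Delta}\ell(y),\qquad y\in Y.\tag{1.4}$$
If $v\in A\in\mathcal A$, there are $v_k\in A\cap Y$ with $\ell(v_k)\to\ell(v)$ for all $\ell\in\Delta$. A subsequence converges weakly to some $y\in A\cap Y$, and $\ell(y)=\ell(v)$ for all $\ell\in\Delta$. By (1.4), these equations determine $y\in Y$ uniquely and give $\|y\|\le\|v\|$. Hence $\Pi v=y$ defines the required projection. □

### 1.2. Existence results

**Theorem 1.1.** *Under the assumptions of Section 1.1, problem* (1.1) *has a solution if and only if $F$ has property (R) on $S$.*

**Proof.** Necessity is elementary. If $u_*$ is a solution, take $t_n=\|u_n\|$ and $z_n=w_n-u_*/\|u_n\|$. Then (1.3) holds, and so does (a) with $\lambda=1$, $z=w$, or (b) with $c=0$.

Suppose now that (R) holds and (1.1) has no solution.

*Step 1. Rescaling.* Choose real numbers $m_n$ strictly decreasing to $m$, and put $L_n=\{u\in S:F(u)\le m_n\}$. These sets are nonempty, weakly closed and decreasing, and their intersection is empty. By reflexivity, $\operatorname{dist}(0,L_n)\to\infty$.

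Take $\Pi$ and $Y$ from Lemma 1.1. Then $L_n\cap Y\ne\emptyset$ and $R_n=\operatorname{dist}(0,L_n\cap Y)\to\infty$. We may assume that every $R_n$ is positive. Set
$$M_n=R_n^{-1}(L_n\cap Y),\qquad\text{so that}\quad\operatorname{dist}(0,M_n)=1.$$
Call $\{x_j\}$ *admissible* if it is given with indices $n_j\to\infty$ such that $x_j\in M_{n_j}$.

Let $\{x_j\}$ be admissible, with $x_j\rightharpoonup y$ and $\|x_j\|\to\rho$. Then $\rho\ge1$, and $u_j=R_{n_j}x_j$ is escaping with direction $w=y/\rho$. Apply (R), and along the resulting subsequence put
$$\tau_j=t_j/\|u_j\|\in(0,1],\qquad p_j=\|x_j\|\,\Pi(w_j-z_j).$$
Since $\Pi$ preserves $L_{n_j}$,
$$(1-\tau_j)x_j+\tau_jp_j=R_{n_j}^{-1}\Pi(u_j-t_jz_j)\in M_{n_j}.\tag{1.5}$$
Taking $\mu=1-\lambda$ and $q=\rho\Pi(w-z)$ in case (a), and $q=-\rho\Pi c$ in case (b), we obtain:

(a′) if $y\ne0$, then $p_j-\mu(x_j-y)\to q$, where $\mu\in[0,1]$, $q\in Y$, $\|q\|<\|y\|$, and $q=0$ unless $y/\rho\in C$;

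(b′) if $y=0$, then $\limsup\|p_j-q\|<\theta\rho$ for some $q\in Y$.

*Step 2. The defect function.* For $y\in Y$ define
$$D(y)=\inf\{\liminf\|x_j-y\|:\ \{x_j\}\text{ admissible},\ x_j\rightharpoonup y\},$$
with $\inf\emptyset=\infty$. Bounded admissible sequences exist, so $D\not\equiv\infty$.

We check that $D$ is lower semicontinuous in norm. As $Y^*$ is separable, there is a norm $|\cdot|\le\|\cdot\|$ on $Y$ that induces weak convergence on bounded sets. Let $y_k\to y$ and $D(y_k)\to b<\infty$. For large $k$ choose $n_k\ge k$ and $x_k\in M_{n_k}$ with
$$|x_k-y_k|\le1/k,\qquad\|x_k-y_k\|\le D(y_k)+1/k.$$
Then $\{x_k\}$ is bounded, $x_k\rightharpoonup y$, and $\limsup\|x_k-y\|\le b$. Hence $D(y)\le b$.

The same argument with $y_k=y$ shows that the infimum is attained. For each $y$ with $D(y)<\infty$ we can therefore fix an admissible sequence with
$$x_j\rightharpoonup y,\qquad\|x_j-y\|\to D(y),\qquad\|x_j\|\to\rho(y)\le D(y)+\|y\|.\tag{1.6}$$

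*Step 3. Accumulation of steps.* For $\eta\ge0$ write $\Psi_\eta=D+\eta\|\cdot\|$. Let $b=D(y)<\infty$, and assume one of the following:

1. $\eta>0$, $y\ne0$, and $\Gamma=b+\eta\|y\|$;
2. $\eta>0$, $y\ne0$, $y/\rho(y)\notin C$, and $\Gamma=b+\frac12\eta\|y\|$;
3. $\eta=0$, $y=0$, and $\Gamma=b$.

We shall find $\sigma\in(0,1]$ and $p\in Y$ with
$$\eta\|p\|\le\Gamma,\qquad\Psi_\eta\big((1-\sigma)y+\sigma p\big)<(1-\sigma)\Psi_\eta(y)+\sigma\Gamma.\tag{1.7}$$
The $\tau_j$ in (1.5) may tend to zero, so many steps have to be combined. We do this inside the convex hull of a point and a convex set, as in Daneš's drop theorem [5].

Let $\{x_j\}$ be the sequence (1.6), with indices $n_j$. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union in $Y$. Put
$$\Lambda(\mu,q,r)=\mu b+\eta\|q\|+(\theta^{-1}+\eta)\|r\|,$$
and let $H_j^k$ be the set of points $\mu(x_j-y)+q+r$ with
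$$\mu\in[0,1],\quad q\in E_k,\quad\|q\|\le k,\quad r\in Y,\quad\Lambda(\mu,q,r)\le\Gamma-1/k.\tag{1.8}$$
These sets are convex and weakly compact. For fixed $k$ they are bounded uniformly in $j$.

*Claim. There is $k$ such that, whenever $j\ge k$, $v\in M_{n_j}$ and $\|v-x_j\|\le1/k$, one has $(1-\tau)v+\tau p\in M_{n_j}$ for some $\tau\in(0,1]$ and $p\in H_j^k$.*

Otherwise, for every $k$ there is a pair $j_k\ge k$, $v_k$ for which this fails. The sequence $\{v_k\}$ is admissible and $v_k-x_{j_k}\to0$, so $v_k\rightharpoonup y$ and $\|v_k\|\to\rho(y)$. Along a subsequence, Step 1 gives $\tau_k$ and $p_k$ with $(1-\tau_k)v_k+\tau_kp_k\in M_{n_{j_k}}$ and
$$p_k=\mu(x_{j_k}-y)+q+r_k,\qquad\limsup\Lambda(\mu,q,r_k)<\Gamma.$$
Indeed, in cases 1 and 2, (a′) gives $r_k\to0$, with $\|q\|<\|y\|$ and $q=0$ respectively. In case 3 we take $\mu=0$ and use (b′), noting that $\rho(0)=b$.

The strict inequality persists if we replace $q$ by a sufficiently close point of $\bigcup E_k$ and absorb the difference in $r_k$. Thus $p_k\in H_{j_k}^k$ for large $k$ in the subsequence. This contradiction proves the claim.

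Fix this $k$, and choose $d\ge1$ with $\|p-x_j\|\le d$ for all $j$ and all $p\in H_j^k$. For $j\ge k$, the claim with $v=x_j$ shows that $H_j^k\ne\emptyset$. By weak compactness there is a largest $\sigma_j\in[0,1]$ such that
$$v_j=(1-\sigma_j)x_j+\sigma_jh_j\in M_{n_j}\quad\text{for some }h_j\in H_j^k.$$
If $\sigma_j<1/(kd)$, the claim applies to $v_j$. By convexity of $H_j^k$, the resulting point $(1-\tau)v_j+\tau p$ has the same form as $v_j$, with the larger parameter $\sigma_j+\tau(1-\sigma_j)$. Therefore $\sigma_j\ge1/(kd)$.

Write $h_j=\mu_j(x_j-y)+q_j+r_j$ as in (1.8). Since $\dim E_k<\infty$, along a subsequence
$$\sigma_j\to\sigma>0,\quad\mu_j\to\mu,\quad q_j\to q,\quad r_j\rightharpoonup r,\quad\|r_j\|\to s.$$
With $p=q+r$ we have $\|p\|\le\|q\|+s$ and $v_j\rightharpoonup y'=(1-\sigma)y+\sigma p$. By (1.2), $\limsup\|r_j-r\|\le s/\theta$. Hence
$$D(y')\le\limsup\|v_j-y'\|\le(1-\sigma)b+\sigma(\mu b+s/\theta).$$
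Also, (1.8) gives $\mu b+s/\theta+\eta(\|q\|+s)\le\Gamma-1/k$. It follows that $\eta\|p\|\le\Gamma$ and
$$\Psi_\eta(y')\le(1-\sigma)\Psi_\eta(y)+\sigma(\Gamma-1/k),$$
which proves (1.7).

*Step 4. Conclusion.* Fix $\eta>0$. The function $\Psi_\eta$ is nonnegative, lower semicontinuous and not identically $\infty$ on the Banach space $Y$. For $0<\delta<1$, Ekeland's principle [6] provides $y_\delta$ with
$$\Psi_\eta(y_\delta)\le\inf\Psi_\eta+\delta,\qquad\Psi_\eta(y)\ge\Psi_\eta(y_\delta)-\delta\|y-y_\delta\|\quad\forall y\in Y.\tag{1.9}$$
Let $A=1+\inf\Psi_\eta$. Then $\|y_\delta\|\le A/\eta$ and $\rho(y_\delta)\le A+A/\eta$. Consider the compact set
$$C'=\{0\}\cup\{tv:\ 0\le t\le A+A/\eta,\ v\in C\}.$$
If $y_\delta\notin C'$, case 2 of Step 3 applies to $y_\delta$. Comparing (1.7) with (1.9) and dividing by $\sigma$, we get
$$\tfrac12\eta\|y_\delta\|<\delta\|p-y_\delta\|\le2A\delta/\eta.$$
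Thus $\operatorname{dist}(y_\delta,C')\to0$ as $\delta\to0$. Some sequence of the $y_\delta$, with $\delta\to0$, therefore converges in norm, and its limit minimizes $\Psi_\eta$. By case 1, no point other than $0$ can minimize $\Psi_\eta$. Hence
$$D(0)\le D(y)+\eta\|y\|\qquad\forall y\in Y.$$
Letting $\eta\to0$, we find $D(0)=\min D<\infty$. But case 3 gives $D(\sigma p)<D(0)$. This contradiction proves the theorem. □

**Remark 1.2.** (i) Suppose that $w_n\to w$ in norm for every escaping sequence. Then the set $C$ of all directions is compact. Indeed, given directions $w^k$, choose $u_k\in L_k$ with $\|u_k\|\ge k$ and $u_k/\|u_k\|$ within $1/k$ of $w^k$, and pass to an escaping subsequence. So (R) holds as soon as (1.3) can be achieved with $z_n\to z$ and $\|w-z\|<1$. This is the form of the condition in [1], and the choice $z_n=w$ with constant $t_n$ is that of [2]. The nonreflexive settings of [2] are not covered here.

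(ii) In a Hilbert space, (a) and (b) imply $\liminf\langle w_n,z_n\rangle>0$. Short steps then reduce the norm, and for such steps sufficiency follows by the classical regularization argument. That argument breaks down in general (Example 2.2).

We now specialize to translations. Call $z\in V$ a *descent direction* for $F$ along $\{u_n\}$ if, for every large $n$, there is $t\in(0,\|u_n\|]$ with
$$u_n-tz\in S,\qquad F(u_n-tz)\le F(u_n).\tag{1.10}$$
Both $t$ and the first admissible $n$ may depend on $z$. This is a variant of the retractive directions of [3].

**Theorem 1.2.** *Under the assumptions of Section 1.1, suppose that every escaping sequence has a subsequence along which one of the following holds:*

(a) *$w\ne0$, and $w$ is a descent direction;*

(b) *$w=0$, and there is a closed convex cone $K\subset V$ such that $\liminf\operatorname{dist}(w_n,K)<\theta$ and the descent directions in $K$ form a set of second category in $K$.*

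*Then* (1.1) *has a solution.*

**Proof.** We verify (R) with $C=\emptyset$. In case (a), take $z_n=w$.

In case (b), let $Z_i$ be the set of $z\in K$ for which (1.10) can be achieved for every $n\ge i$. The union of these sets is of second category in $K$. Hence there are $i$, $\zeta\in K$ and $\delta\in(0,1]$ such that $\overline{Z_i}$ contains $\{z\in K:\|z-\zeta\|\le2\delta\}$.

Pass to a subsequence with $n\ge i$ for which there are $k_n\in K$ with $\sup\|w_n-k_n\|<\theta$. Then $\|k_n\|\le2$, so $\zeta+\delta k_n\in\overline{Z_i}$. Choose $\zeta_n\in Z_i$ with $\zeta_n-\zeta-\delta k_n\to0$, and let $s_n$ be a step in (1.10) for $u_n$ and $\zeta_n$. Then $z_n=\zeta_n/\delta$ and $t_n=\delta s_n$ satisfy (1.3), and
$$\limsup\|z_n-w_n-\zeta/\delta\|=\limsup\|k_n-w_n\|<\theta.\qquad\square$$

**Remark 1.3.** For $K=V$ the distance condition is void. Thus any nonempty open set of descent directions, wherever it points, is enough for a vanishing sequence. Approximation by cones in the sense $\operatorname{dist}(w_n,K)\to0$ is Penot's notion of firmness [14]. The free vector $c$ in (R) plays a role similar to that of the compact set in the definition of compactly epi-Lipschitzian sets (see [4]).

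The next result is Theorem 1.1 of [9] in an arbitrary reflexive space, with (P) unchanged and without the growth bound.

**Corollary 1.1.** *Let $S=\{u:\psi(u)=\gamma\}$, where $\psi$ is a completely continuous map of $V$ into a Banach space, and let $F$ have property (P) on $S$. Suppose that $u-w\in S$ and $F(u-w)\le F(u)$ for all $u\in S$ whenever there is a sequence with $\|u_n\|\to\infty$, $u_n/\|u_n\|\rightharpoonup w$ and*
$$\limsup\frac{F(u_n)}{\|u_n\|^s}\le0,\qquad\frac{\psi(u_n)}{\|u_n\|^s}\to0\qquad\forall s>0.$$
*Then* (1.1) *has a solution.*

**Proof.** Along an escaping sequence, $F(u_n)$ is eventually bounded above and $\psi(u_n)=\gamma$. Hence its direction $w$ satisfies (1.10) with $t=1$. By (P), $w\ne0$, and Theorem 1.2 applies. □

The following criterion involves neither (P) nor weak limits. We write $K^\circ=\{\ell\in V^*:\ell\le0\text{ on }K\}$.

**Corollary 1.2.** *Suppose that every sequence in $S$ with $F(u_n)\to m$ and $\|u_n\|\to\infty$ has a subsequence that admits a closed convex cone $K\ni0$ of descent directions with*
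$$\sup_n\ell(u_n)<\infty\qquad\forall\ell\in K^\circ.$$
*Then* (1.1) *has a solution.*

**Proof.** Apply the hypothesis to an escaping sequence. Then $\ell(w)\le0$ for all $\ell\in K^\circ$, so $w\in K$. This settles the case $w\ne0$.

Let $w=0$. The closed sets $\{\ell\in K^\circ:\sup_n\ell(u_n)\le i\}$ cover $K^\circ$. By Baire's theorem, there are $i$, $\ell_0\in K^\circ$ and $\delta>0$ such that $(\ell_0+\delta\ell)(u_n)\le i$ for all $n$ and all $\ell\in K^\circ$ with $\|\ell\|\le1$. Therefore
$$\operatorname{dist}(w_n,K)=\sup_{\ell\in K^\circ,\ \|\ell\|\le1}\ell(w_n)\le\frac1\delta\Big(\frac i{\|u_n\|}-\ell_0(w_n)\Big)\to0.$$
Since $K$ is of second category in itself, alternative (b) of Theorem 1.2 holds. □

## 2. Applications and examples

### 2.1. Variational inequalities with kernels of arbitrary dimension

We assume the following.

- $S$ is nonempty, closed and convex, and $F=\varphi+Q$, where $\varphi,Q:V\to\mathbb R$ are Gâteaux differentiable and weakly lower semicontinuous.
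- $N$ is a closed subspace of $V$, and $\varphi(u+z)=\varphi(u)$ for $u\in V$, $z\in N$.
- For some $\alpha,p>0$,
$$\varphi(u)\ge\alpha\operatorname{dist}(u,N)^p,\qquad\liminf_{\|u\|\to\infty}\frac{Q(u)}{\|u\|^p}>-\alpha\theta^p.\tag{2.1}$$

In the corresponding setting of [9] (Theorem 2.1 with Proposition 2.1(f)), $N$ is finite-dimensional, $p=2$, and the lower limit in (2.1) is nonnegative.

**Corollary 2.1.** *Suppose that every escaping sequence has a subsequence along which either $w$ is a nonzero descent direction for $F$, or $w=0$ and the descent directions for $Q$ in $N$ form a set of second category in $N$. Then there is $u\in S$ with*
$$\langle\varphi'(u)+Q'(u),v-u\rangle\ge0\qquad\forall v\in S.$$

**Proof.** Along an escaping sequence, $\limsup F(u_n)/\|u_n\|^p\le0$. By (2.1), $\limsup\operatorname{dist}(w_n,N)<\theta$. Within $N$, the descent directions for $Q$ and for $F$ coincide. Theorem 1.2 with $K=N$ gives a minimizer, which solves the inequality because $S$ is convex. □

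**Example 2.1.** Let $V=W^{1,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded smooth domain and $d<p<\infty$. Let $S=\{u:u\ge\zeta\}$ with $\zeta\in V$. Suppose that $Q$ is nonincreasing for the pointwise order and that $N$ contains a function positive on $\overline\Omega$. The elements of $N$ that are negative on $\overline\Omega$ then form a nonempty open subset of $N$, and each is a descent direction for $Q$. So the requirement on vanishing sequences holds automatically, whatever the dimension of $N$.

### 2.2. A result on critical points

Let $S=V$ and let $F\in C^1(V,\mathbb R)$ be weakly lower semicontinuous. The next condition is related to Schechter's condition on spheres [16], but no duality map appears in it.

**Theorem 2.1.** *Suppose that for every escaping sequence with $F'(u_n)\ne0$ and $\nu_n=F'(u_n)/\|F'(u_n)\|\rightharpoonup\nu$ one has $\langle\nu,w\rangle\ge0$ and, if both $w=0$ and $\nu=0$,*
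$$\limsup\langle\nu_n,w_n\rangle>-\theta.$$
*Then $F$ has a critical point.*

**Proof.** Assume there is none. Given an escaping sequence, pass to a subsequence with $\nu_n\rightharpoonup\nu$, and choose unit vectors $h_n$ with $\langle\nu_n,h_n\rangle=1$. Any $z_n$ with $\langle\nu_n,z_n\rangle>0$ satisfies (1.3) for small $t_n$. For large $n$, the following choices have this property.

- If $w\ne0$, take $z_n=w+(|\langle\nu_n-\nu,w\rangle|+1/n)h_n$.
- If $w=0$ and $\nu\ne0$, take $z_n=w_n+c$, where $\langle\nu,c\rangle=2$.
- If $w=0$ and $\nu=0$, pass to a subsequence with $\langle\nu_n,w_n\rangle>-\theta'$ for some $\theta'\in(0,\theta)$, and take $z_n=w_n+\theta'h_n$.

Thus (R) holds. By Theorem 1.1, $F$ has a minimizer, which is a critical point. This is a contradiction. □

### 2.3. Optimality of the hypotheses

**Theorem 2.2.** *Let $V$ be any infinite-dimensional reflexive space and let $\theta'>\theta(V)$. Then Theorems 1.1 and 1.2 both become false in $V$ if $\theta$ is replaced by $\theta'$.*

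**Proof.** There are unit vectors $e_n\rightharpoonup0$ and $c\in V$ with
$$\limsup\|e_n+c\|<\theta'.\tag{2.2}$$
If $\theta'>1$, take any weakly null sequence of unit vectors and $c=0$. If $\theta'\le1$, take $x_n\rightharpoonup x$ violating (1.2) for $\theta'$. Pass to a subsequence along which $\|x_n-x\|$ tends to its upper limit $a>0$, and put $e_n=(x_n-x)/\|x_n-x\|$ and $c=x/a$.

Let $K=\mathbb Rc$. Bounded sequences in $K$ have convergent subsequences, so (1.2) gives $\liminf\operatorname{dist}(e_n,K)\ge1/2$. We may assume that $\operatorname{dist}(e_n,K)\ge1/3$ for all $n$. Put
$$S=\bigcup_n(ne_n+K).$$
For $u\in S$ let $F(u)=1/n$, where $n$ is the largest index with $u\in ne_n+K$, and let $F=\infty$ off $S$. A bounded set meets only finitely many of the sets $ne_n+K$. Hence $S$ is weakly closed and $F$ is weakly lower semicontinuous. The infimum $0$ is not attained, and both $S$ and $F$ are invariant under $K$.

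An escaping sequence has the form $u_j=n_je_{n_j}+k_j$, with $k_j\in K$, $n_j\to\infty$ and $n_j\le3\|u_j\|$. Hence $k_j/\|u_j\|\to w\in K$. All elements of $K$ are descent directions, which takes care of the case $w\ne0$.

If $w=0$, then $w_j-e_{n_j}\to0$, and (2.2) gives $\limsup\|w_j+c\|<\theta'$. With $\theta'$ in place of $\theta$, Definition 1.1(b) therefore holds for $z_j=0$, and alternative (b) of Theorem 1.2 holds for this $K$. □

In the remaining examples, $\{e_n\}$ is the standard basis of $\ell^2$.

**Example 2.2.** Give $\mathbb R\times\ell^2$ the equivalent norm
$$\|(s,y)\|=\max\Big\{\sup_k|s+y_k|,\ \tfrac12\|y\|_2\Big\}.$$
The points $x_n=(-\frac12,e_n)$ have norm $\frac12$ and lie at distance $1$ from their weak limit. So the extreme value $\theta=1/2$ occurs. For $u_n=nx_n$ we have $w=(-1,0)$ and $\|u_n-tw\|\ge\|u_n\|+t$ for all $t>0$. Every translation along $-w$ thus increases the norm.

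**Example 2.3.** Norm convergence in Definition 1.1(a) cannot be replaced by weak convergence. In the Hilbert space $\mathbb R\times\ell^2$, let $S$ be the union of the segments $\{(s,(k-s)e_k):0\le s\le k/2\}$. Let $F=1/k$ on the $k$-th segment and $F=\infty$ elsewhere. There is no minimizer.

An escaping sequence lies on segments with $k_n\to\infty$ and has direction $w=(a,0)$, $a\ge0$. Take $t_n=1$. If $a=0$, then $z_n=(-1,e_{k_n})$ satisfies (1.3) for large $n$, and (b) holds with $c=(-1,0)$. If $a>0$, then $z_n=a(1,-e_{k_n})$ satisfies (1.3) for large $n$, and $z_n\rightharpoonup w$.
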